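\documentclass[a4paper,11pt]{article}
\usepackage[left=2.7cm,right=2.7cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cY}{\mathcal{Y}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Ghost participants: A square-root barrier\\ for Byzantine consensus by gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consensus learning combines the predictions of $n$ participants through a gossip protocol, and is only as resilient as that protocol. Slush and its relatives are known to reach agreement quickly against about $\sqrt n$ Byzantine participants. We prove that this limit is imposed by random sampling itself. Consider any protocol in which each node queries $k$ random peers per round, with authenticated identifiers and no restriction on memory, message length or computation. If a full-information adversary may overwrite a \emph{random} fraction $\eps$ of the nodes in each round, then even agreement among two thirds of the nodes takes $\exp(\Omega(\eps^2n/k))$ rounds. Slush, run on a committee, attains this bound up to the constant in the exponent and a factor $\log n$. It follows that $f$ Byzantine participants who are fixed \emph{before} the execution force $\Omega(f/\sqrt{kn\log n})$ rounds. By contrast, linearly many such participants can be tolerated in polylogarithmic time when nodes choose whom to contact. A similar barrier holds for push--pull gossip.
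\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

An ensemble of classifiers needs a way of turning many predictions into one. A trusted server can simply count votes. In a peer-to-peer system the participants have to agree on the result among themselves, and some of them may be Byzantine. In \emph{consensus learning}, introduced by Magureanu and Usher~\cite{MU}, this task is given to a gossip protocol: each participant repeatedly queries a few random peers and revises its prediction. Their analysis uses Slush, the simplest of the Snow protocols behind the Avalanche blockchain~\cite{Rocket}.

That analysis treats Byzantine participants who always report the wrong label. Its authors note that a better informed adversary may stall the protocol, and they suggest richer local rules, such as confidence-dependent thresholds and accuracy weights, as a route to greater resilience. This touches on a basic question about gossip. Guarantees of fast agreement stop at about $\sqrt n$ faults for approximate majority~\cite{AAE}, for the median rule~\cite{Doerr}, for agreement in dynamic networks~\cite{APR}, and for the Snow family~\cite{Rocket,ACS}. Is this a weakness of these simple rules, or of every protocol built on random sampling?

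Existing lower bounds leave the main case open. They require an adversary who selects its victims after seeing their random choices~\cite{BJBO,Efron}. If the Byzantine participants are fixed in advance, there are protocols with polylogarithmic time and communication per node that tolerate a constant fraction of them~\cite{KSSV}. These protocols address chosen peers. Since gossip with long messages spreads any piece of information in $O(\log n)$ rounds, one might expect it to do equally well. We show that it cannot.

\subsection{Main contributions}

We study arbitrary protocols based on uniformly random queries. Nodes know the identity of each peer they sample, and may store and forward their entire history. For transient faults at random locations, we determine the optimal number of rounds, up to the constant in an exponent and a logarithmic factor, as a function of the network size, the sample size and the fault rate (Theorems~\ref{thm: lower} and~\ref{thm: upper}). For constant sample size the optimum is attained by Slush, which keeps and sends a single bit.

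We deduce that no such protocol with polylogarithmic sample size and running time tolerates more than $\sqrt n\,\mathrm{polylog}(n)$ \emph{static} Byzantine participants (Theorem~\ref{thm: static}). This remains true when information flows both ways along each contact (Theorem~\ref{thm: pushpull}). The attacks need only independent and identically distributed predictions, as in Condorcet's jury theorem. To our knowledge, these are the first lower bounds at the $\sqrt n$ scale that apply to all such protocols without adaptive corruption.

\subsection{Related works}

Bar-Joseph and Ben-Or~\cite{BJBO} proved that $f$ adaptive crashes force $\Omega(f/\sqrt{n\log n})$ rounds on the complete network. Efron~\cite{Efron} recently obtained $\Omega(f^2/(n\log n))$ for strongly adaptive Byzantine faults, nearly matching a protocol of Dufoulon and Pandurangan~\cite{DP}. Lewko and Lewko~\cite{LL} used Talagrand's inequality to prove an exponential bound in an asynchronous model in which the adversary resets processors of its choice. Against a static adversary, however, $O(\log n)$ expected rounds suffice on the complete network~\cite{BPV}. Our static bound therefore has to come from the randomness of the contacts.

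Several protocols pass the $\sqrt n$ limit by changing the model. Popov and Buchanan~\cite{FPC} assume a common source of randomness. Frosty~\cite{Frosty} falls back on a quorum protocol when progress stops. Robinson, Scheideler and Setzer~\cite{RSS} consider a blocking adversary with outdated information. Our results show that some change of model is necessary.

The proof draws on several earlier ideas. Keeping both decisions reachable is the bivalence method of Fischer, Lynch and Paterson~\cite{FLP}, which was applied to moving faults in~\cite{SW} and combined with concentration of measure in~\cite{BJBO}. Duplicated processes appear in~\cite{FLM,FHS}, and tampering at random locations in~\cite{MM}. Haitner and Karidi-Heller~\cite{HK} attack coin-flipping protocols by showing that resistance in one direction gives a weakness in the other. Our Lemma~\ref{lemma: duality} is a dichotomy in this spirit. Lemma~\ref{lemma: resampling} is a variant of an inequality of Talagrand~\cite{Talagrand}, written in the infimum-convolution form of Maurey~\cite{Maurey}. The new steps are a duality for an adversary who can \emph{add} participants but cannot remove them, and the simulation of that adversary by faults at random locations.

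\subsection{Organisation}

Section~\ref{sec: prelim} defines the protocols and the adversaries. Section~\ref{sec: barrier} describes the attack and states the results. The lower bounds are proved in Section~\ref{sec: analysis}, and Section~\ref{sec: conclusions} discusses their scope. Appendix~\ref{app: slush} proves the upper bound for Slush, and Appendix~\ref{app: proofs} contains two auxiliary proofs.

\section{Preliminaries}\label{sec: prelim}

\subsection{Gossip protocols}

There are $n$ nodes, with identifiers $1,\ldots,n$. Each node holds a state from a finite set $\Sigma$, which may be arbitrarily large. Every state contains an identifier, and the state of node $u$ always contains $u$. A \emph{configuration} is a tuple $x=(x_1,\ldots,x_n)$ of such states. Private coins are independent draws from an arbitrary finite probability space.

\begin{definition}[Pull protocol]
A pull protocol with sample size $k$ and $T$ rounds starts in a fixed configuration. In round $0$, each node updates its state using its prediction, which lies in $\{0,1\}$, and a private coin. In each round $r=1,\ldots,T$, each node $u$ draws a private coin and calls $k$ independent uniformly random nodes $v_1,\ldots,v_k$. All nodes then update simultaneously:
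\begin{equation}
x_u\ \longleftarrow\ \varphi_r(x_u,\ \mathrm{coin},\ x_{v_1},\ldots,x_{v_k})~.
\end{equation}
After round $T$, each node outputs a label in $\{0,1\}$ determined by its state.
\end{definition}

The maps $\varphi_r$ are arbitrary, except that they preserve the identifier. We take them to be defined on all arguments, extending them arbitrarily if necessary. Since the caller reads the whole state of its contact, the definition covers replies of any length, which may depend on the query. It also covers node-specific weights and thresholds, confidence counters and reputation tables.

\begin{definition}[Push--pull protocol]
In a push--pull protocol, the update of $u$ may also depend on the multiset of pairs $(j,x_w)$ such that the $j$th call of $w$ in this round goes to $u$.
\end{definition}

The \emph{seed} of a node in a round consists of its coin and its $k$ contacts. In round $0$ it consists of its coin and its prediction.

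\subsection{Byzantine participants}

We work in the full-information model. The adversary has unlimited computing power, and sees all states and all seeds up to and including the current round. It does not see future seeds.

\begin{definition}[Static adversary]
A static adversary selects at most $f$ Byzantine nodes before the execution. These may send arbitrary messages under their own identifiers, or stay silent. The other nodes are honest.
\end{definition}

\begin{definition}[Exposure adversary]
In each round $r=0,\ldots,T$, every node is \emph{exposed} with probability $\eps$, independently of everything else. An $\eps$-exposure adversary chooses the new states of the exposed nodes, keeping their identifiers. In a push--pull protocol it may also cancel calls made by exposed nodes. It does not see future exposures. All nodes count as honest.
\end{definition}

This is a version of the overwriting adversary used to study consensus dynamics~\cite{Doerr,ACS}, with the choice of victims taken away. We also use a weak notion of agreement, which strengthens the lower bounds.

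\begin{definition}[Success]
An execution succeeds if at least two thirds of the honest nodes output the same label, and this label was predicted by some honest node. The success probability of a protocol is the infimum of the probability of success over all prediction vectors and all adversaries of the given type.
\end{definition}

A protocol with its own stopping rule can be cut off after round $T$, with undecided nodes giving any output. Our bounds thus also limit the probability that it has reached agreement by round $T$.

\subsection{The Slush protocol}

Fix integers $k_0\geq2$ and $k_0/2<\alpha\leq k_0$. In Slush, every node holds a label, initially its prediction. In each round it samples $k_0$ nodes and changes its label if at least $\alpha$ of them hold the other one. As in~\cite{ACS}, rounds are synchronous and samples are drawn with replacement. To make use of larger samples, we need the following variant.

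\begin{definition}[Committee Slush]
Let $k\geq k_0$, and call the nodes $1,\ldots,M$ members. In each round every node draws $k$ contacts. If at least $k_0$ of these are members, it applies the Slush rule to the first $k_0$ member contacts. Otherwise it keeps its label.
\end{definition}

For $M=n$ and $k=k_0$, this is ordinary Slush.

\section{The square-root barrier}\label{sec: barrier}

\subsection{Attack description}

Suppose that a protocol tries to break ties by spreading a coin tossed by node $1$. This node is unlikely to be faulty. However, only about $k$ nodes hear from it in each round, and nobody can call it to check a report. The adversary can therefore imagine a second node with identifier $1$ and the opposite coin, which we call a \emph{ghost}. In each round it makes about $k$ faulty nodes behave as if they had sampled the ghost. The result is an honest execution on $n+1$ nodes with a repeated identifier, and its law does not depend on which copy is real.

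The attack on a general protocol has three parts.

\begin{enumerate}
\item \textbf{Forcing a label.} An adversary who may add ghosts, and may choose the seeds of a random fraction of the nodes, can force one of the two labels with overwhelming probability.
\item \textbf{Simulating the ghosts.} An exposure adversary can sustain about $\eps n/k$ ghosts. Two configurations that differ at one node become identical, up to order, once a ghost is added to each. Hence some label can be forced from both.
\item \textbf{Keeping both labels available.} The configurations that the adversary can produce in one round are connected by single-node changes. It can therefore keep moving to configurations from which either label can be forced. After the last round, this means that the outputs are split.
\end{enumerate}

\subsection{Summary of key results}

\paragraph{I. Random transient faults.} Our main result says that a protocol can either be turned against unanimous predictions, or be kept almost evenly split for an exponentially long time.

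\begin{theorem}\label{thm: lower}
Consider a pull protocol with $n$ nodes, sample size $k$ and $T$ rounds. Let $0<\eps\leq\frac12$ and
\begin{equation}\label{q pull}
q=2\exp\Big(-\frac{\eps^2n}{24k}\Big)~.
\end{equation}
Then at least one of the following holds.
\begin{itemize}
\item[(a)] There is a label $b$ such that, when all nodes predict $b$, an $\eps$-exposure adversary makes at least $(\frac12-\frac\eps4)n$ nodes output $1-b$ with probability at least $1-q$.
\item[(b)] There is $p\in[0,1]$ such that, when the predictions are independent Bernoulli$(p)$ variables, an $\eps$-exposure adversary makes each label the output of at least $(\frac12-\frac\eps4)n$ nodes with probability at least $1-2(T+2)q$.
\end{itemize}
In particular, the success probability is at most $2(T+2)q$.
\end{theorem}

The exponent has the right order in all three parameters.

\begin{theorem}\label{thm: upper}
There are constants $\eps_0>0$ and $C$, depending only on $k_0$ and $\alpha$, with the following property. Let $k\geq k_0$, $\eps\leq\eps_0$ and $\max\{C,n/k\}\leq M\leq n$. Then, for some
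\begin{equation}
T\leq C\,e^{C\eps^2M}\log M~,
\end{equation}
committee Slush with $T$ rounds has success probability at least $\frac9{10}$ against $\eps$-exposure adversaries. For ordinary Slush, the same holds against static adversaries with $f\leq\eps n/k_0$.
\end{theorem}

Taking $k_0=\alpha=2$ and the smallest permitted $M$ gives the following.

\begin{corollary}
Let $T^*(n,k,\eps)$ be the least number of rounds of a pull protocol with success probability at least $\frac12$ against $\eps$-exposure adversaries. There are absolute constants $\eps_0>0$ and $C$ such that, for $k\geq2$, $0<\eps\leq\eps_0$ and $n\geq C$,
\begin{equation}
\tfrac18\,e^{\eps^2n/(24k)}-2\ \leq\ T^*(n,k,\eps)\ \leq\ C\,e^{C\eps^2n/k}\log n~.
\end{equation}
\end{corollary}

\paragraph{II. Static Byzantine participants.} The exposed sets do not depend on the execution, so they can be drawn in advance and corrupted at the outset.

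\begin{theorem}\label{thm: static}
Against static adversaries with $1\leq f\leq n/10$, every pull protocol with sample size $k$ and $T$ rounds has success probability at most
\begin{equation}
4(T+2)\exp\Big(-\frac{f^2}{96\,kn\,(T+1)^2}\Big)+e^{-f/6}~.
\end{equation}
Hence success probability $\frac12$ requires $f=O\big((T+1)\sqrt{kn\log(T+2)}\big)$.
\end{theorem}

With constant $k$ and $O(\log n)$ rounds, Slush tolerates $\Omega(\sqrt n)$ static faults by Theorem~\ref{thm: upper}. By Theorem~\ref{thm: static}, no pull protocol tolerates more than $O(\sqrt n\,\log n\sqrt{\log\log n})$. The Byzantine nodes in this attack need not equivocate within a round: each holds one state and answers all queries from it.

\paragraph{III. Two-way communication.} The barrier persists when nodes also learn from the calls they receive, with a weaker dependence on $k$ and $T$.

\begin{theorem}\label{thm: pushpull}
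Theorem~\ref{thm: lower} holds for push--pull protocols with
\begin{equation}\label{q pushpull}
q=(T+2)\exp\Big(-\frac{\eps^2n}{12000\,k^4(T+1)}\Big)~.
\end{equation}
Against static adversaries with $1\leq f\leq n/10$, success probability $\frac12$ requires
$f=O\big(k^2(T+1)^{3/2}\sqrt{n\log(T+2)}\big)$.
\end{theorem}

\section{Theoretical analysis}\label{sec: analysis}

It is useful to see first what an elementary argument gives. Call a pull protocol \emph{anonymous with $A$ answers} if a node learns nothing from a contact except one of $A$ symbols, determined by the state of that contact. For such protocols the adversary can cancel the fluctuations of all symbol counts, as in the familiar balancing attack on majority rules~\cite{Doerr,Rocket}.

\begin{proposition}\label{prop: anonymous}
Against static adversaries with $1\leq f\leq n/10$, an anonymous pull protocol with $A$ answers and $T$ rounds has success probability at most $AT\,e^{-2f^2/(A^2n)}+2e^{-n/20}$.
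\end{proposition}

The proof is in Appendix~\ref{app: proofs}. With identifiers or long messages, every node may give a different answer, and the fluctuations are far too numerous to cancel. The rest of this section deals with that case, for pull and push--pull protocols together.

\subsection{Modelling premises}\label{sec: premises}

Fix a protocol and $p\in[0,1]$, and let the predictions be independent Bernoulli$(p)$ variables.

\begin{definition}[Population]
A population is a nonempty tuple $s=(s_1,\ldots,s_N)$ of states, of any length $|s|=N$. Identifiers may repeat. We write $s\oplus a$ for the result of appending a tuple $a$ to $s$.
\end{definition}

The protocol can be run on any population. Each entry $i$ independently draws a seed $\omega_i$, with contacts uniform in $\{1,\ldots,N\}$, and applies the update rule. Let $\Phi_r(s,\omega)$ be the population after round $r$. We use two properties of this map.

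\begin{itemize}
\item \emph{Symmetry.} Permuting the entries of $s$, and relabelling the seeds accordingly, preserves the law of the seeds and permutes the entries of $\Phi_r(s,\omega)$. Indeed, the update rule sees states, including their identifiers, but not positions in the tuple.
\item \emph{Locality.} Changing one seed changes at most $D$ entries of $\Phi_r(s,\omega)$. For pull protocols $D=1$. For push--pull protocols the old and new contacts may be affected too, and we take $D=3k\geq2k+1$.
\end{itemize}

Table~\ref{tab: parameters} fixes a marking probability $\theta$, a ghost budget $B$ and a price $\eta$ per ghost. We let $q$ be given by \eqref{q pull} or \eqref{q pushpull}, according to the type of protocol. If $B=0$, then $q>1$ and there is nothing to prove, so we assume $B\geq1$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $D$ & $\theta$ & $B$ & $\eta$\\ \midrule
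Pull & $1$ & $\eps/2$ & $\lfloor \eps n/(2k)\rfloor$ & $\eps/6$\\
Push--pull & $3k$ & $0$ & $\lfloor \eps n/(3k)\rfloor$ & $B/\big(81k^2(T+1)n\big)$\\ \bottomrule
\end{tabular}
\caption{Parameters of the attack.}\label{tab: parameters}
\end{table}

Write $z_+=\max\{z,0\}$, and set
\begin{equation}
\delta=e^{-\eta B}~,\qquad \beta=\tfrac14\,(3\eta D-\theta)_+^2~.
\end{equation}
For pull protocols $\beta=0$, and for push--pull protocols $\beta(T+1)n=\eta B/4$. In both cases
\begin{equation}\label{beta small}
\beta(T+1)\leq\eta~,\qquad B\leq\eps n/2~.
\end{equation}

\subsection{The ghost game}

\begin{definition}[Ghost game]
A single player acts on a population. Before each round, and once more after round $T$, the player may append any tuple of states. In each round the seeds are drawn, and every entry is independently \emph{marked} with probability $\theta$. The player sees all seeds and marks, and may replace the seeds of the marked entries. The population is then updated. The player \emph{achieves $b$} if at least half of the final entries output $b$.
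\end{definition}

A player who aims for $b$ and appends $J$ entries in total pays $e^{\eta J}\delta$ if it achieves $b$, and $e^{\eta J}(1+\delta)$ otherwise. Let $U_b(r,s)$ be the least expected payment from the population $s$ before round $r$, where $r=T+1$ denotes the end. Explicitly,
\begin{equation}\label{recursion}
\begin{aligned}
U_b(r,s)&=\min_a\ e^{\eta|a|}\,V_b(r,s\oplus a)~,\\
V_b(r,s)&=\E\ \min_{\tilde\omega}\ U_b\big(r+1,\Phi_r(s,\tilde\omega)\big)\qquad(r\leq T)~,\\
V_b(T+1,s)&=\delta+\mathbf 1\{\text{fewer than half of the entries of $s$ output $b$}\}~.
\end{aligned}
\end{equation}
Here $a$ may be empty, and $\tilde\omega$ ranges over the seed vectors that agree with the drawn one at all unmarked entries. By backward induction, $\delta\leq U_b\leq V_b\leq1+\delta$. Thus only tuples $a$ of bounded length compete, and the minima are attained. By symmetry, $U_b(r,s)$ does not depend on the order of the entries of $s$. Since two appended tuples can be merged into one, we also have
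\begin{equation}\label{append}
U_b(r,s)\leq e^{\eta|a|}\,U_b(r,s\oplus a)~.
\end{equation}

We need the following inequality, whose proof is in Appendix~\ref{app: proofs}. For $\lambda\leq\theta$, its right-hand side equals $1$ in every dimension. This is why the attack on pull protocols can last exponentially long.

\begin{lemma}[Resampling]\label{lemma: resampling}
Let $\omega=(\omega_1,\ldots,\omega_N)$ have independent coordinates in finite sets, and mark each coordinate independently with probability $\theta$. Let $d(\omega,\omega')$ be the number of unmarked coordinates at which $\omega$ and $\omega'$ differ. Then, for every positive function $w$ and every $\lambda\geq0$,
\begin{equation}
\E\big[w(\omega)\big]\cdot\E\Big[\min_{\omega'}\frac{e^{\lambda d(\omega,\omega')}}{w(\omega')}\Big]\ \leq\ \exp\Big(\frac N4(\lambda-\theta)_+^2\Big)~.
\end{equation}
\end{lemma}

The player cannot erase an unfavourable state of an unmarked entry. It can only place a favourable state beside it. The next lemma shows that this is enough to force one of the two labels.

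\begin{lemma}[Duality]\label{lemma: duality}
For every population $s$ and every $0\leq r\leq T+1$,
\begin{equation}
U_0(r,s)\,U_1(r,s)\ \leq\ 2\delta\,e^{\beta(T+1-r)|s|}~.
\end{equation}
\end{lemma}

\begin{proof}
We use backward induction on $r$, for populations of all sizes at once. For $r=T+1$, some label is output by at least half of the entries, so the product is at most $\delta(1+\delta)\leq2\delta$.

Let $r\leq T$ and $N=|s|$. Put $K=2\delta e^{\beta(T-r)N}$ and
\begin{equation}
w(\omega)=U_0\big(r+1,\Phi_r(s,\omega)\big)~.
\end{equation}
A player aiming for $0$ may do nothing until round $r$ is over. Hence $U_0(r,s)\leq\E\,w(\omega)$.

Now fix the drawn seeds $\omega$ and the marks, and take any seed vector $\omega'$. Let $\tilde\omega$ agree with $\omega'$ at the marked entries and with $\omega$ elsewhere. The player can produce $y=\Phi_r(s,\tilde\omega)$. By locality, $y$ differs from $y'=\Phi_r(s,\omega')$ in some number $j\leq D\,d(\omega,\omega')$ of positions. Form $z$ by appending to $y$ the entries of $y'$ at these positions. Up to order, $z$ is also obtained by appending $j$ entries of $y$ to $y'$. Applying \eqref{append} to each description gives
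\begin{equation}
U_1(r+1,y)\leq e^{\eta j}\,U_1(r+1,z)~,\qquad
w(\omega')=U_0(r+1,y')\leq e^{\eta j}\,U_0(r+1,z)~.
\end{equation}
We multiply these inequalities, and use the induction hypothesis for $z$ together with \eqref{beta small}:
\begin{equation}
U_1(r+1,y)\,w(\omega')\ \leq\ e^{2\eta j}\cdot2\delta e^{\beta(T-r)(N+j)}\ \leq\ K\,e^{3\eta D\,d(\omega,\omega')}~.
\end{equation}
Since $\omega'$ was arbitrary, Lemma~\ref{lemma: resampling} with $\lambda=3\eta D$ yields
\begin{equation}
U_1(r,s)\ \leq\ V_1(r,s)\ \leq\ K\,\E\Big[\min_{\omega'}\frac{e^{\lambda d(\omega,\omega')}}{w(\omega')}\Big]\ \leq\ \frac{Ke^{\beta N}}{\E\,w(\omega)}\ \leq\ \frac{Ke^{\beta N}}{U_0(r,s)}~,
\end{equation}
as required.
\end{proof}

\subsection{Simulating the ghosts}

We return to the real network. The adversary \emph{reaches $b$} if at least $(\frac12-\frac\eps4)n$ nodes output $b$. Both labels may be reached in the same execution.

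Let $\cY_r(x)$ be the set of configurations that an exposure adversary can produce from $x$ in round $r$. This is a random set, determined by the seeds and exposures of that round. Let $e_b(T+1,x)$ be $0$ if $b$ is reached in $x$, and $1$ otherwise. For $r\leq T$, define
\begin{equation}\label{real recursion}
e_b(r,x)=\E\ \min_{y\in\cY_r(x)}e_b(r+1,y)~.
\end{equation}
By backward induction, $e_b(r,x)$ is the least probability of failing to reach $b$ from the configuration $x$ before round $r$. This includes adversaries that use memory and private randomness.

\begin{lemma}[Common target]\label{lemma: common}
Let $0\leq r\leq T+1$, and let $x$ and $x'$ be configurations that differ in at most one node. Then there is a label $b$ with $e_b(r,x)\leq q$ and $e_b(r,x')\leq q$.
\end{lemma}

\begin{proof}
Suppose that $x$ and $x'$ agree outside node $u_0$. The populations $s=x\oplus(x'_{u_0})$ and $s'=x'\oplus(x_{u_0})$ are equal up to order, and have $n+1\leq2n$ entries. By Lemma~\ref{lemma: duality}, some label $b$ satisfies
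\begin{equation}
U_b(r,s)=U_b(r,s')\ \leq\ q_0:=\sqrt{2\delta}\ e^{\beta(T+1)n}~.
\end{equation}
We prove $e_b(r,x)\leq q$; the argument for $x'$ is the same.

Consider optimal play for $b$ from $s$, and call the entries after the first $n$ ghosts. If the player appends $B$ or more entries, or fails to achieve $b$, it pays at least $1$. So, with probability at least $1-q_0$, it achieves $b$ and there are never more than $B$ ghosts. In that case, with $c$ ghosts at the end, the number of the first $n$ entries that output $b$ is at least
\begin{equation}
\frac{n+c}2-c\ \geq\ \frac{n-B}2\ \geq\ \Big(\frac12-\frac\eps4\Big)n~.
\end{equation}
It remains to reproduce this play so that the first $n$ entries always equal the real configuration.

\emph{Auxiliary randomness.} For each round, consider the following independent variables:
\begin{itemize}
\item a mark for each real node, present with probability $\theta$;
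\item a uniform $\xi_{u,j}\in[0,1]$ for each real node $u$ and each $j\leq k$;
\item in the push--pull case only, a list $v_1,v_2,\ldots$ of independent uniform real nodes, and a Poisson variable $Z$ with mean $2kB$.
\end{itemize}
Let $E$ consist of the nodes $u$ that are marked, or have $\xi_{u,j}\leq B/n$ for some $j$, or (in the push--pull case) appear among $v_1,\ldots,v_Z$. Using Poisson splitting for the list, we see that nodes belong to $E$ independently and with equal probabilities. This probability is at most $\theta+kB/n\leq\eps$ for pull protocols, and at most $3kB/n\leq\eps$ for push--pull protocols. Add further nodes to $E$ independently, so that it becomes exactly $\eps$.

Now $E$ has the law of the exposed set. On seeing the actual exposed set, the adversary draws the auxiliary variables conditionally on $E$ being that set. They then have the law listed above, and are independent of the real seeds and of the past.

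\emph{One round.} Suppose that, after the player has appended its entries, there are $c\leq B$ ghosts, and put $N=n+c$. The adversary defines the seeds of the game as follows. A real node $u$ keeps its true seed, except that its $j$th call is \emph{redirected} to a uniformly random ghost if $\xi_{u,j}\leq c/N$. Each of its contacts is then uniform in $\{1,\ldots,N\}$. Since $c/N\leq B/n$, only exposed nodes have redirected calls.

The adversary draws the seeds and marks of the ghosts itself. In the push--pull case, it sends each call of a ghost to a uniformly random ghost with probability $c/N$, and otherwise to the next unused node of the list. At most $kB$ list entries are used. So, provided that $Z\geq kB$, every real node called by a ghost is exposed.

The seeds and marks now have exactly the law required by the game. The adversary lets the player replace the marked seeds, and computes the next population $y$. It cancels the true calls that were redirected, and gives each exposed node $u$ the state $y_u$, which carries the identifier $u$.

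An unexposed node $u$ is unmarked and has no redirected call. It therefore has the same seed, and reads the same states, in the game and in the network. In the push--pull case nothing is marked and no ghost calls $u$, so it also receives the same calls. Thus its real update produces $y_u$, and the real configuration is again the first $n$ entries of the population. Round $0$ is handled in the same way, without calls.

\emph{Failure probability.} The adversary gives up if there are more than $B$ ghosts or, in the push--pull case, if $Z<kB$ in one of the rounds $1,\ldots,T$. For pull protocols we obtain
\begin{equation}
e_b(r,x)\leq q_0=\sqrt2\,e^{-\eps B/12}\leq\sqrt2\,e^{\eps/12}\,e^{-\eps^2n/(24k)}\leq q~.
\end{equation}
For push--pull protocols, the Chernoff bound gives $\mathbb P(Z<kB)\leq e^{-kB/4}\leq e^{-\eta B/4}$, while $q_0=\sqrt2\,e^{-\eta B/4}$. As $B\geq1$, we have $B\geq\eps n/(6k)$. Hence
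\begin{equation}
e_b(r,x)\leq(T+\sqrt2)\exp\Big(-\frac{B^2}{324\,k^2(T+1)n}\Big)\leq q~.
\end{equation}
This covers both cases.
\end{proof}

\subsection{Keeping the network split}

Put $e=e_0+e_1$. A small value of $e$ means that the adversary can still choose which label to force.

\begin{lemma}\label{lemma: bivalence}
For every configuration $x$ and every $0\leq r\leq T$,
\begin{equation}
\E\ \min_{y\in\cY_r(x)}e(r+1,y)\ \leq\ e(r,x)+2q~.
\end{equation}
\end{lemma}

\begin{proof}
Fix the seeds and exposures, and write $\cY=\cY_r(x)$. Join two elements of $\cY$ if they differ in one node. This graph is connected. Indeed, the adversary's choices are the new states of the exposed nodes and the cancellations of individual calls, and altering one choice alters at most one node.

Let $\cY^b=\{y\in\cY: e_b(r+1,y)\leq q\}$. By Lemma~\ref{lemma: common}, these two sets cover $\cY$, and every edge has both ends in one of them. By connectivity, either they intersect or one of them is all of $\cY$.

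Let $y^b$ minimise $e_b(r+1,\cdot)$ over $\cY$. If the two sets intersect, take $y$ in the intersection. Otherwise take $y=y^0$ if $\cY^1=\cY$, and $y=y^1$ if $\cY^0=\cY$. In every case,
\begin{equation}
e(r+1,y)\ \leq\ e_0(r+1,y^0)+e_1(r+1,y^1)+2q~.
\end{equation}
Taking expectations and using \eqref{real recursion} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: lower} and of the first part of Theorem~\ref{thm: pushpull}]
Let $x^*$ be the starting configuration. The parameter $p$ enters \eqref{real recursion} only through the law of the seeds in round $0$. Thus $e_b(0,x^*)$ is a polynomial in $p$, and the sets
\begin{equation}
I_b=\{p\in[0,1]: e_b(0,x^*)\leq q\}~,\qquad b\in\{0,1\}~,
\end{equation}
are closed. They cover $[0,1]$ by Lemma~\ref{lemma: common}. If $0\in I_1$ or $1\in I_0$, then alternative (a) holds.

Otherwise $0\in I_0$ and $1\in I_1$. Since $[0,1]$ is connected, some $p$ lies in both sets, and for this $p$ we have $e(0,x^*)\leq2q$. In each round $r$, let the adversary choose the available configuration that minimises $e(r+1,\cdot)$. Applying Lemma~\ref{lemma: bivalence} to the $T+1$ rounds, we find that the final configuration $X$ satisfies
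\begin{equation}
\E\,e(T+1,X)\leq2(T+2)q~.
\end{equation}
Now $e(T+1,X)\geq1$ unless both labels are reached, so alternative (b) holds.

Finally, $(\frac12-\frac\eps4)n>n/3$, so the events in (a) and (b) both exclude success. In case (b), averaging over the predictions gives a fixed prediction vector for which the probability of success is at most $2(T+2)q$.
\end{proof}

\begin{remark}
If the protocol treats the two labels symmetrically, then $e_0(0,x^*)=e_1(0,x^*)$ at $p=\frac12$. Alternative (b) then holds with $p=\frac12$.
\end{remark}

\subsection{Static Byzantine participants}

\begin{proof}[Proof of Theorem~\ref{thm: static} and of the second part of Theorem~\ref{thm: pushpull}]
Put $\eps=f/(2n(T+1))$. Before the execution, draw the exposed sets $E_0,\ldots,E_T$, and let $S$ be their union. The sum of their sizes is binomial with mean $f/2$, so $\mathbb P(|S|>f)\leq e^{-f/6}$.

If $|S|\leq f$, the static adversary corrupts $S$ and runs the exposure adversary found above, revealing $E_r$ to it in round $r$. This is allowed, since only nodes of $S$ ever deviate from the protocol. Except with probability $2(T+2)q+e^{-f/6}$, we have $|S|\leq f$ and the event in (a) or (b) occurs. Each label named in that event is then output by at least
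\begin{equation}
\Big(\frac12-\frac\eps4\Big)n-f\ \geq\ \frac n2-\frac{9f}8\ >\ \frac n3
\end{equation}
honest nodes, so the execution fails. By averaging, the sets $E_r$ and the predictions can be fixed.

The success probability is therefore at most $2(T+2)q+e^{-f/6}$. Substituting $\eps$ into \eqref{q pull} gives Theorem~\ref{thm: static}. Substituting it into \eqref{q pushpull} gives the bound
\begin{equation}
2(T+2)^2\exp\Big(-\frac{f^2}{48000\,k^4n\,(T+1)^3}\Big)+e^{-f/6}~,
\end{equation}
which completes the proof of Theorem~\ref{thm: pushpull}.
\end{proof}

\section{Conclusions and outlook}\label{sec: conclusions}

Against a full-information adversary, fast agreement by random sampling ends at $\sqrt n$ Byzantine participants, up to logarithmic factors, even when they are fixed in advance. For consensus learning, this separates two design goals. Weights, confidence thresholds and reputation scores may improve accuracy. They cannot guarantee that the network quickly settles on one answer for every input when there are many more than $\sqrt n$ Byzantine participants. Such a guarantee needs something outside our model, for example addressed communication, a common coin or cryptography. Inputs with a clear majority are different: Appendix~\ref{app: slush} shows that Slush amplifies a sufficient initial bias even at a small constant fault rate.

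Three questions remain open. First, we have not determined the static round complexity far above the threshold. For constant $k$ and $f=n/10$, our lower bound is $\Omega(\sqrt{n/\log n})$. An upper bound of $O(n\log^2n)$ follows from~\cite{BPV}, because $O(n\log n)$ rounds of sampling let every node hear from every other with high probability. Second, we do not know whether the exponential bound of Theorem~\ref{thm: lower} holds for push--pull protocols. Third, our adversary sees all states and need not be efficient. It would be useful to know whether private channels alone remove the barrier.

\appendix

\section{Slush with Byzantine participants}\label{app: slush}

\begin{proof}[Proof of Theorem~\ref{thm: upper}]
Throughout, $c$ and $C$ denote positive constants depending only on $k_0$ and $\alpha$, whose values may change. We take $\eps_0$ small and $M$ large in terms of these parameters. Let
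\begin{equation}
H(z)=\sum_{j=\alpha}^{k_0}\binom{k_0}{j}z^j(1-z)^{k_0-j}~.
\end{equation}
Let $\sigma$ be the probability that a node draws at least $k_0$ member contacts. Since $M/n\geq1/k$,
\begin{equation}
\sigma\ \geq\ \binom k{k_0}k^{-k_0}\Big(1-\frac1k\Big)^{k-k_0}\ \geq\ \sigma_0:=e^{-1}k_0^{-k_0}~.
\end{equation}
Let $m$ be the fraction of members with label $1$. Without faults, a node with label $0$ switches with probability $\sigma H(m)$, and a node with label $1$ switches with probability $\sigma H(1-m)$.

We treat both adversaries together. For the exposure adversary, call a node \emph{spoiled} in a round if it is exposed. For the static adversary, give the Byzantine nodes nominal labels, which start at some honest prediction and follow the protocol, and call a node spoiled if it has a Byzantine contact. In both cases a node is spoiled with probability at most $\eps$, and an unspoiled node performs the fault-free update.

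Let $Z_i$ indicate that node $i$ is unspoiled and obtains label $1$. Given the past, these variables are independent. Each $\E Z_i$ lies at most $\eps$ below the corresponding fault-free probability, and does not exceed it. The next value $m'$ is at least the average $\bar Z$ of the $Z_i$ over the members.

\emph{Drift.} Suppose that $m=\frac12+h$ with $h\geq0$; the case $h<0$ is symmetric. We have
\begin{equation}
(1-m)H(m)-mH(1-m)=\sum_{j=\alpha}^{k_0}\binom{k_0}j\Big(m^j(1-m)^{k_0-j+1}-(1-m)^jm^{k_0-j+1}\Big)~.
\end{equation}
Every term is nonnegative, because $2j\geq k_0+1$. The term $j=k_0$ is at least $m^{k_0-1}(1-m)(2m-1)$. Hence, with $a=2^{2-k_0}\sigma_0\leq1$,
\begin{equation}\label{drift}
\E\bar Z\ \geq\ m+a(1-m)h-\eps~.
\end{equation}
Fix $\zeta\in(0,\frac14]$ with $H(1-\zeta)\geq\frac12$ and $H(\zeta)\leq\sigma_0/100$, and put $g=a\zeta/2$. We claim that, for $h\geq4\eps/g$,
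\begin{equation}\label{growth}
\mathbb P\Big(m'<\min\big\{\tfrac12+(1+\tfrac g2)h,\ 1-\zeta\big\}\Big)\ \leq\ e^{-g^2h^2M/8}~.
\end{equation}
If $m\leq1-\zeta/2$, then by \eqref{drift} the mean $\E\bar Z$ exceeds the first term of the minimum by at least $gh/2-\eps\geq gh/4$. Otherwise it exceeds the second term by at least $\zeta/2-\eps\geq gh/4$. Hoeffding's inequality gives \eqref{growth}.

\emph{Amplifying a bias.} Choose a constant $K$ with $\sum_{j\geq0}\exp\big(-g^2K^2(1+g/2)^{2j}/8\big)\leq\frac12$, and set $h_0=4\eps/g+K/\sqrt M$. We may assume $h_0\leq\frac14$. Starting from $h\geq h_0$, repeated use of \eqref{growth} shows that $m$ reaches $[1-\zeta,1]$ within $C\log M$ rounds with probability at least $\frac12$. Once there, it leaves in any given round with probability at most $e^{-cM}$, again by \eqref{growth}.

\emph{Creating a bias.} Suppose that $0\leq h<h_0$. Then $m\in[\frac12,\frac34]$, so all the means $\pi_i=\E Z_i$ lie in $[c,1-c]$. Consider the product law in which the mean of each member is raised by $\Delta=h_0+\eps+M^{-1/2}$, which we may assume to be at most $c/2$. Under that law, \eqref{drift} and Chebyshev's inequality give $\bar Z\geq\frac12+h_0$ with probability at least $\frac34$. The Cauchy--Schwarz inequality, applied to the likelihood ratio, shows that under the true law
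\begin{equation}
\mathbb P\big(\bar Z\geq\tfrac12+h_0\big)\ \geq\ \frac9{16}\prod_{i=1}^M\Big(1+\frac{\Delta^2}{\pi_i(1-\pi_i)}\Big)^{-1}\ \geq\ c\,e^{-C\eps^2M}~.
\end{equation}
Thus, from any configuration, $m$ reaches $[0,\zeta]\cup[1-\zeta,1]$ within $C\log M$ rounds with probability at least $ce^{-C\eps^2M}$. Repeating this attempt, it does so with probability at least $0.95$ by some fixed round $T_1\leq Ce^{C\eps^2M}\log M$.

\emph{The whole network.} Suppose that $m\geq1-\zeta$, and let $z$ be the fraction of all nodes with label $0$. Take $\eps_0\leq\sigma_0/100$. By the choice of $\zeta$ and Hoeffding's inequality for $Z_1,\ldots,Z_n$, the next value satisfies
\begin{equation}
z'\leq\Big(1-\frac{\sigma_0}2\Big)z+\frac{3\sigma_0}{100}~,
\end{equation}
except with probability $e^{-cn}$. After a constant number $T_2$ of such rounds we have $z\leq\frac1{10}$, and the recursion preserves this bound. At least two thirds of the honest nodes then hold label $1$.

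If all honest nodes predict $1$, then $m\geq1-\zeta$ already holds after round $0$, except with probability $e^{-cM}$, provided that $\eps_0\leq\zeta/2$. The final label is then $1$. The same applies with the labels exchanged.

With $T=T_1+T_2$, the total failure probability is at most $0.05+2(T+1)e^{-cM}$. For $\eps_0$ small and $M$ large, this is at most $\frac1{10}$.
\end{proof}

\section{Proofs of auxiliary results}\label{app: proofs}

\subsection{Proof of Lemma~\ref{lemma: resampling}}

\begin{proof}
Write $Qw$ for the random minimum in the statement. Put $\ell=(\lambda-\theta)_+$ and $\kappa=e^{\ell^2/4}$.

First let $N=1$, and normalise so that $\max w=1$. If the coordinate is marked, then $Qw=1$. Otherwise
\begin{equation}
Qw\ \leq\ \min\big\{1/w(\omega),\,e^\lambda\big\}\ \leq\ 1+e^\lambda\big(1-w(\omega)\big)~.
\end{equation}
For $w\geq e^{-\lambda}$, the last step follows from $1/w=1+(1-w)/w$. For $w<e^{-\lambda}$, the right-hand side exceeds $e^\lambda$. Let $\mu=\E w$. Since $(1-\theta)e^\lambda\leq e^\ell$,
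\begin{equation}
\mu\,\E\,Qw\ \leq\ \mu\big(1+e^\ell(1-\mu)\big)\ \leq\ \frac{(1+e^\ell)^2}{4e^\ell}=\cosh^2(\ell/2)\ \leq\ \kappa~.
\end{equation}

Now assume the statement for $N-1$ coordinates. For each value $z$ of the last coordinate, let $w_z=w(\cdot,z)$ and $\bar w(z)=\E w_z$. Let $\chi(z)$ be $1$ if the last coordinate is unmarked and $z\neq\omega_N$, and $0$ otherwise. Then $Qw=\min_z e^{\lambda\chi(z)}Qw_z$. Denote by $\E'$ the expectation over the first $N-1$ coordinates and their marks. By the induction hypothesis,
\begin{equation}
\E'\,Qw\ \leq\ \min_z e^{\lambda\chi(z)}\,\E'\,Qw_z\ \leq\ \kappa^{N-1}\min_z\frac{e^{\lambda\chi(z)}}{\bar w(z)}=\kappa^{N-1}Q\bar w~.
\end{equation}
Averaging over the last coordinate and its mark, and using the case $N=1$, gives $\E\,Qw\leq\kappa^N/\E w$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop: anonymous}}

\begin{proof}
Fix any $f$ Byzantine nodes, and give the others independent Bernoulli$(p)$ predictions. Define an ideal execution, round by round, in which all answers received in round $r$ are independent draws from the distribution
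\begin{equation}
\nu_r(a)=\frac1n\Big(\E\,N_r(a)+\frac fA\Big)~.
\end{equation}
Here $N_r(a)$ is the number of honest nodes displaying the symbol $a$ at the start of round $r$ of the ideal execution. The honest nodes evolve independently in this execution. By Hoeffding's inequality, $N_r(a)\leq n\nu_r(a)$ for all $r$ and $a$, except with probability $AT\,e^{-2f^2/(A^2n)}$.

While these inequalities hold, let the Byzantine nodes answer each query independently, giving $a$ with probability $(n\nu_r(a)-N_r(a))/f$. Every real query then returns an independent draw from $\nu_r$. The real and ideal executions can thus be coupled to agree outside the exceptional event.

Let $\phi(p)$ be the expected fraction of honest nodes that output $1$ in the ideal execution. This is a continuous function of $p$. If $\phi(0)\geq\frac12$, take $p=0$. If $\phi(1)\leq\frac12$, take $p=1$. Otherwise choose $p$ with $\phi(p)=\frac12$. In each case, success requires the fraction of honest outputs equal to $1$ to deviate from $\phi(p)$ by at least $\frac16$. In the ideal execution this has probability at most $2e^{-(n-f)/18}\leq2e^{-n/20}$. Averaging over the predictions completes the proof.
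\end{proof}

\end{document}
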